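# Which translation-invariant Ising models can be inverted in closed form?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gori and Trombettoni solved the inverse Ising problem for a chain carrying all multispin couplings up to a given range. We ask which other choices of couplings admit such a solution. We consider an arbitrary finite family of couplings on $\mathbb Z^d$, invariant under all lattice translations. We call it invertible in closed form if its inverse susceptibility matrix is a rational function of the correlations throughout the interior of their admissible region. This covers all linear combinations of rational functions and logarithms of polynomials, though not general formulas in radicals. We prove that a family is invertible in closed form if and only if it is a complete chain, or a stack of decoupled copies of one, written in variables that are products of spins over the translates of one finite set.

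## I. Introduction

Inferring the couplings of an Ising model from its correlations usually requires iteration or a truncated expansion [1, 2]. An exception was found by Gori and Trombettoni [3]. If a chain carries *all* couplings of range at most $R$, its entropy is a difference of two block entropies, and each coupling is a sum of logarithms of affine functions of the correlations. Mastromatteo [4] gave a detailed derivation and showed that factorization of the Gibbs measure is sufficient for formulas of this kind.

The complete chain has $2^{R-1}$ couplings, and one would often like to keep only a few. As noted in [3], each coupling set to zero adds a nonlinear equation. Sometimes these equations collapse. The zero-field $j_1$–$j_2$ chain, for instance, becomes a nearest-neighbour chain in kink variables. This suggests the question studied here: *for which selections of couplings does a closed inversion formula survive?*

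Related questions have been answered for finite systems. A discrete graphical model has a rational maximum likelihood estimator exactly when it is decomposable [5], and there is an analogous criterion for quasi-independence models [6]. Kapranov [7] and Huh [8] determined the general shape of a rational estimator, the Horn uniformization (see also [9]). These results do not decide our question. We work in the thermodynamic limit, infinitely many couplings are tied together by translations, and a multispin term may be present without its subterms. The recent obstructions to Onsager-type solutions in a field [10] concern the direct problem.

Our main result, the Theorem of Section III, answers the question in every dimension for couplings invariant under all translations, with closed form understood as in the abstract. The formula of [3], composed with a generalized kink transformation, is the only closed inversion formula. In particular, for no other such family is a finite cluster-variation entropy [11] exact, whatever its counting numbers, if its cluster probabilities are affine in the correlations of the family.

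Most of the work is in one dimension, where there is no phase transition to rule out a formula. We expand the entropy to fourth order around a state with a single nonzero coupling. We then continue the fourth coefficient to two singular values of that coupling and obtain a vanishing sum of nonnegative terms.

Section II fixes the notation. Section III states the result and derives general constraints. Section IV proves it for chains, and Section V gives examples. Section VI treats higher dimensions, and Section VII concludes. The Appendix contains the arithmetic part of the proof.

## II. Notation and statement of the problem

Following Holsztyński and Slawny [12], we identify a finite set $y\subset\mathbb Z^d$ with the element $\sum_{i\in y}x^i$ of
$$\Lambda=\mathbb F_2[x_1^{\pm1},\dots,x_d^{\pm1}].$$
This ring is a unique factorization domain, and its units are the monomials. For spins $\sigma_i=\pm1$ put $O_y=\prod_{i\in y}\sigma_i$, so that $O_yO_{y'}=O_{y+y'}$.

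A *family* $\mathcal M$ is a finite nonempty set of nonzero elements of $\Lambda$, each taken up to translation. Its Hamiltonian is
$$\mathcal H=-\sum_{\mu\in\mathcal M}j_\mu\sum_{i\in\mathbb Z^d}O_{x^i\mu}.$$
The translates of the members are called *bonds*. A *triangle* is a set of three bonds with sum zero. A member is *maximal* if it divides no other member.

Let $P(j)$ be the pressure. Let $\mathcal G$ be the compact convex set of vectors $g=(\langle O_\mu\rangle)_{\mu\in\mathcal M}$ of translation-invariant measures, and let $s(g)$ be the largest entropy per site compatible with $g$. The functions $s$ and $P$ are Legendre conjugate [13], so the inverse problem is solved by
$$j_\mu=-\partial s/\partial g_\mu .$$
The function $s$ is concave and upper semicontinuous, hence continuous along segments in $\mathcal G$.

With $t_\mu=\tanh j_\mu$, the convergent high-temperature expansion [13] reads
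$$P=\log2+\sum_\mu\log\cosh j_\mu+P_0(t),\qquad P_0(t)=T(t)+O(t^4). \tag{1}$$
Here $T$ is the sum, over triangles modulo translation, of the product of the three corresponding variables. Thus $0$ is interior to $\mathcal G$, and
$$s(g)=\log 2-\tfrac12\sum_\mu g_\mu^2+T(g)+O(g^4). \tag{2}$$

**Definition.** The family $\mathcal M$ is *invertible in closed form* if, on the interior of $\mathcal G$, the entropy $s$ is twice continuously differentiable and its second derivatives are rational functions of $g$.

For $d=1$ the entropy is real analytic on the interior of $\mathcal G$, by Perron–Frobenius theory. In that case it is enough to require rationality on some open subset.

## III. The invertible families

**Theorem.** *A family $\mathcal M$ on $\mathbb Z^d$ is invertible in closed form if and only if, up to translations of its members,*
$$\mathcal M=\{\,q\,f(x^v)\;:\;f\in\mathbb F_2[X],\ f(0)=1,\ \deg f<R\,\} \tag{3}$$
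*for some nonzero $q\in\Lambda$, nonzero $v\in\mathbb Z^d$ and $R\ge1$.*

In the variables $\tau_i=O_{x^iq}$, the family (3) consists of all couplings of range at most $R$ along the chains $i+\mathbb Zv$.

Sufficiency follows from [3] and the reduction of [12]. The translates of $q$ are linearly independent, so the $\tau_i$ are independent and uniform when the $\sigma_i$ are. Hence multiplying a family by $q$ changes neither $P$ nor $s$. The family (3) therefore has the entropy of the complete chain,
$$s=H(\tau_0,\tau_v,\dots,\tau_{(R-1)v})-H(\tau_0,\tau_v,\dots,\tau_{(R-2)v}). \tag{4}$$
This is the formula of [3]. The right side bounds the entropy rate, and the bound is attained by the Markov chain with the given block probabilities. These probabilities are affine in $g$ and positive in the interior of $\mathcal G$, so the Hessian of (4) is rational.

For the converse, assume from now on that $\mathcal M$ is invertible in closed form and has at least two members.

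### A. The shape of the entropy

**Lemma 1.** *There are finitely many distinct nonzero vectors $\lambda_k\in\mathbb Z^{\mathcal M}$ and nonzero rational numbers $c_k$, with $\sum_kc_k\lambda_k=0$, such that*
$$s(g)=\log2-\sum_kc_k(1+\lambda_k\cdot g)\log(1+\lambda_k\cdot g),\qquad g\in\mathcal G. \tag{5}$$
*In the interior of $\mathcal G$ each $1+\lambda_k\cdot g$ is positive, and*
$$j=\sum_kc_k\lambda_k\log(1+\lambda_k\cdot g),\qquad P(j)=\log2-\sum_kc_k\log(1+\lambda_k\cdot g). \tag{6}$$

This is a version of the Horn uniformization [7, 8]. We also need the integrality of the $\lambda_k$, which comes from the high-temperature series. The proof is in the Appendix.

### B. Expansion around a single coupling

Fix a maximal member $\mu$, and switch on only $j_\mu$, with $t=\tanh j_\mu$. The limit of the free-boundary Gibbs measures has
$$\langle O_y\rangle=t^{|y/\mu|}\ \text{ if }\mu\mid y,\qquad \langle O_y\rangle=0\ \text{ otherwise}, \tag{7}$$
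where $|\cdot|$ counts monomials. So $g_\mu=t$, and all other coordinates of $g$ vanish.

Let $S(t,\varepsilon)$ be the entropy at the point with $g_\mu=t$ and $g_\nu=\varepsilon$ for every $\nu\ne\mu$. Let $S_m(t)$ be its coefficient of $\varepsilon^m$, and put
$$\theta=\frac{1-t}{1+t}.$$

**Lemma 2.** *For each $m\ge2$ there is a constant $A_m$ such that*
$$S_m(t)=A_m\big[(1+\theta)^{m-1}-1\big],\qquad |t|<1. \tag{8}$$

*Proof.* By (7), the points $(t,0)$ with $|t|\le1$ lie in $\mathcal G$. The forms $1+\lambda_k\cdot g$ are nonnegative there and have integer coefficients. Therefore $\lambda_{k\mu}\in\{0,\pm1\}$.

In a finitely generated commutative ring, the ideals of finite index intersect in zero. Applying this to $\Lambda/\mu\Lambda$, we find an ideal $I\subset\Lambda$ of finite index that contains $\mu$ and no other member. The configurations with $O_y=1$ for all $y\in I$ form a finite translation-invariant group. Its uniform measure has $g_\mu=1$ and $g_\nu=0$ for $\nu\neq\mu$.

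Combine this measure, with weight $1-\varepsilon$, and the all-plus configuration, with weight $\varepsilon$. The result is a probability measure for small $\varepsilon$ *of either sign*, so $(1,\varepsilon)\in\mathcal G$. A form with $\lambda_{k\mu}=-1$ vanishes at $(1,0)$ and is nonnegative on this segment. It is therefore independent of $\varepsilon$.

Formula (5) now gives $S_m=A'+A''(1+t)^{1-m}$ for $-1<t\le1$. The condition $g_\mu=1$ imposes $|B|-o(|B|)$ independent parity constraints on a large box $B$, so $S(1,\varepsilon)=0$. Hence $S_m(1)=0$. Since $1+\theta=2/(1+t)$, this proves (8). ∎

### C. Second order

Divide the members other than $\mu$ into *classes*, putting $\nu$ and $\nu'$ together if $\nu\equiv x^k\nu'\pmod\mu$ for some $k$. By maximality, the other two bonds of a triangle containing $\mu$ are not translates of $\mu$. They are congruent modulo $\mu$, so they belong to one class.

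**Lemma 3.** *Let $\mu$ be maximal and let $\mathcal C$ be a class.*

*(a) Exactly $|\mathcal C|$ triangles consist of $\mu$ and two bonds of class $\mathcal C$.*

*(b) For $\nu\in\mathcal C$ there is $k\neq0$ with $\mu\mid(1+x^k)\nu$.*

*Proof.* For small $t$, the Hessian $\chi$ of $P$ in the state (7) has entries $\chi_{\mu\nu}=0$ and $\chi_{\nu\nu'}=\sum_k\langle O_{\nu+x^k\nu'}\rangle$ for $\nu,\nu'\ne\mu$. It is block diagonal with respect to the classes. Its inverse is minus the Hessian of $s$ at $(t,0)$. By rationality, this inverse is block diagonal for all $|t|<1$.

Let $K_{\mathcal C}(t)$ be the sum of the entries in the $\mathcal C$ block of the inverse. It is nonnegative by concavity. Since $\lambda_{k\mu}\in\{0,\pm1\}$, it is a linear combination of $1$, $(1+t)^{-1}$ and $(1-t)^{-1}$. Moreover $\sum_{\mathcal C}K_{\mathcal C}=-2S_2$ tends to zero as $t\to1$. Each $K_{\mathcal C}$ is therefore a constant multiple of $\theta=1-2t+O(t^2)$.

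By (2), $K_{\mathcal C}=|\mathcal C|-2T_{\mathcal C}\,t+O(t^2)$, where $T_{\mathcal C}$ counts the triangles in (a). This proves (a).

If (b) fails, it fails for every member of $\mathcal C$. Each entry of the block $\chi_{\mathcal C}$ is then a single power of $t$. By rationality, this polynomial matrix remains inverse to the corresponding block of $-\operatorname{Hess}s$ for all $|t|<1$, and so it is positive definite. The Cauchy–Schwarz inequality gives
$$K_{\mathcal C}\ \ge\ |\mathcal C|^2\Big/\sum_{\nu,\nu'\in\mathcal C}\chi_{\nu\nu'}\ \ge\ 1,$$
which contradicts $K_{\mathcal C}\to0$. ∎

## IV. Chains

Let $d=1$, and write every member as a polynomial with constant term $1$. Choose $\mu$ of largest degree $n\geq1$. It is maximal.

Let $V$ be the space of polynomials of degree less than $n$. Call $z\in V$ *marked* if $z(0)=1$. Multiplication by $x^{-1}$ modulo $\mu$ is the linear bijection
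$$Uz=\big(z+z(0)\mu\big)/x$$
of $V$. It lowers the degree of a nonzero unmarked element, so every nonzero orbit contains a marked element.

For $z\in V$, let $\kappa(z)$ be whichever of $z$ and $z+\mu$ has constant term $1$. Then $\kappa$ is a bijection onto the polynomials of degree at most $n$ with constant term $1$. Define
$$L=\{z\in V\setminus\{0\}:\kappa(z)\in\mathcal M\},\qquad W=\{z\in V: z\text{ is a bond}\}.$$
Thus $|L|=|\mathcal M|-1$. Our aim is to show that $L\cup\{0\}$ is closed under addition.

Suppose two bonds sum to $\mu$. A site outside $[0,n]$ that belongs to one of them belongs to both. Since bonds have diameter at most $n$, neither could then contain the farther endpoint of $\mu$. So every triangle containing $\mu$ has the form $\{\mu,z,z+\mu\}$ with $z\in L$.

By Lemma 3(a) there are $|L|$ such triangles. Hence *both $z$ and $z+\mu$ are bonds for every $z\in L$*. Marked elements of $W$ lie in $L$ by definition. It follows that
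$$L\subset W,\qquad UW=W,\qquad W\setminus L\text{ has no marked element}. \tag{9}$$

### A. Coordinates for the missing correlations

Describe a window of $n+1$ spins by $\sigma=(\sigma_0,\dots,\sigma_{n-1})$ and $\xi=O_\mu$. Fix $t=\langle\xi\rangle\in(-1,1)$. For nonzero $z\in V$ put
$$u_z=\langle O_z\rangle,\qquad \varphi_z=\langle O_z\xi\rangle-tu_z .$$
Translation invariance of the window distribution is equivalent to
$$u_{Uz}=\begin{cases}tu_z+\varphi_z,&z\text{ marked},\\ u_z,&z\text{ unmarked}.\end{cases} \tag{10}$$
Every nonzero orbit has a marked element, so (10) determines the $u_z$ uniquely and linearly from the $\varphi_z$. The $\varphi_z$ are thus free affine coordinates near zero. By (9) and (10), the conditions $g_\nu=\varepsilon$ for $\nu\ne\mu$ are equivalent to $\varphi_z=(1-t)\varepsilon$ on $L$, and they imply $u_z=\varepsilon$ on $W$.

Write $u=\sum u_zO_z$ and $\varphi=\sum\varphi_zO_z$. Let $\mathbb E$ be the uniform average over $\sigma$, and let $[F]_z=\mathbb E[FO_z]$. Let $\eta(m)$ be the entropy of one spin with mean $m$. The entropy (4) of the complete chain of range $n+1$ becomes
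$$h=H(\xi\mid\sigma)=\mathbb E\Big[(1+u)\,\eta\Big(t+\frac{\varphi}{1+u}\Big)\Big].$$
The function $S(t,\varepsilon)$ is the maximum of $h$ over the coordinates $\varphi_z$ with $z\notin L$.

With $D=1-t^2$, expansion gives $h=\eta(t)+h_2+h_3+h_4+\cdots$, where
$$h_2=-\frac{\mathbb E\varphi^2}{2D},\qquad h_3=\frac{\mathbb E[\varphi^2u]}{2D}-\frac{t\,\mathbb E\varphi^3}{3D^2},$$
$$h_4=-\frac{\mathbb E[\varphi^2u^2]}{2D}+\frac{2t\,\mathbb E[\varphi^3u]}{3D^2}-\frac{(1+3t^2)\,\mathbb E\varphi^4}{12D^3}.$$
Conditional entropy is concave, and $h_2$ is diagonal and negative definite. The maximizing coordinates are therefore analytic in $\varepsilon$ and of order $\varepsilon^2$. Completing the square gives
$$S_3=h_3,\qquad S_4=h_4+\frac D2\sum_{z\notin L\cup\{0\}}\Big(\frac{\partial h_3}{\partial\varphi_z}\Big)^2. \tag{11}$$
The right sides are evaluated at
$$\varphi=(1-t)a,\quad u=a+b,\qquad\text{where}\quad a=\sum_{z\in L}O_z,\quad b=\sum_{z\in W\setminus L}O_z .$$

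### B. Third order

Using $t/(1+t)=(1-\theta)/2$, we find
$$S_3=\tfrac16\theta(\theta+2)\,\mathbb Ea^3+\tfrac12\theta\,\mathbb E[a^2b].$$
Lemma 2 requires a constant multiple of $\theta(\theta+2)$. Hence $\mathbb E[a^2b]=0$, which means that
$$\text{no sum of two elements of }L\text{ lies in }W\setminus L. \tag{12}$$

### C. Fourth order

It remains to exclude sums in the $U$-invariant set $Z=V\setminus(W\cup\{0\})$.

For $z\ne0$, consider the unordered pairs in $W$ with sum $z$. Let $\alpha_z$, $\beta_z$ and $\gamma_z$ count those with two, one and no elements in $L$, respectively. Then $[a^2]_z=2\alpha_z$ and $[ab]_z=\beta_z$. From (9) and (12) we have:

* $\alpha_z+\beta_z+\gamma_z$ is constant along each orbit of $U$;
* $\gamma_z=0$ when $z$ is marked;
* $\alpha=0$ on $W\setminus L$, and $\beta=0$ on $L$.

Differentiating $h_3$, including the dependence of $u$ on $\varphi$, gives
$$\frac{\partial h_3}{\partial\varphi_z}=\frac{[\varphi u]_z}{D}-\frac{t[\varphi^2]_z}{D^2}+\frac1{2D}\sum_{z'\neq0}[\varphi^2]_{z'}\frac{\partial u_{z'}}{\partial\varphi_z}
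=\frac{(1+\theta)\alpha_z+\beta_z+Y_z}{1+t}.$$
By (10), $Y_z=0$ for unmarked $z$, while for marked $z$
$$Y_z=(1-t)\sum_{k\ge1}t^{e(z,k)}\alpha_{U^kz}.$$
Here $e(z,k)$ is the number of marked terms among $Uz,\dots,U^{k-1}z$.

Put $\omega=\theta^2+3\theta+3$. Substitution in $h_4$ yields
$$h_4/\theta=-\tfrac1{12}\omega\,\mathbb Ea^4-\tfrac13(2+\theta)\,\mathbb E[a^3b]-\tfrac12\mathbb E[a^2b^2].$$
Parseval's identity gives $\mathbb E[a^3b]=2\sum_Z\alpha_z\beta_z$ and $\mathbb E[a^2b^2]=\sum_{z\notin L\cup\{0\}}\beta_z^2$. The terms with $z\in W\setminus L$ therefore cancel in (11), leaving
$$\frac{S_4}{\theta}=-\frac{\omega}{12}\mathbb Ea^4+\sum_{z\in Z}\Big\{\tfrac12\big[(1+\theta)\alpha_z+\beta_z+Y_z\big]^2-\tfrac12\beta_z^2-\tfrac23(2+\theta)\alpha_z\beta_z\Big\}. \tag{13}$$

Take an orbit in $Z$, with marked elements $z_i$, $i\in\mathbb Z/\ell\mathbb Z$, in cyclic order. Put $p_i=\alpha_{z_i}$ and $Y_i=Y_{z_i}$. Let $r_i$ be the sum of $\alpha$ over the unmarked elements between $z_{i-1}$ and $z_i$, and let $Q=p+r$. Then
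$$Y_i=(1-t)Q_{i+1}+tY_{i+1}=\frac{1-t}{1-t^\ell}\sum_{k=0}^{\ell-1}t^kQ_{i+1+k}. \tag{14}$$
Summing the first equality over $i$, and then summing its square, gives
$$\sum_iY_i=\sum_iQ_i,\qquad \|Y\|^2=\theta\|Q\|^2+(1-\theta)\,Q\cdot Y. \tag{15}$$
At each marked element, $\alpha+\beta$ equals the orbit constant $\alpha+\beta+\gamma$. By (15), the terms of (13) linear in $Y$ thus sum, on this orbit, to $\sum\alpha(\alpha+\beta+\gamma)+\theta\,p\cdot Y$.

Now concatenate the vectors $p,r,Q,Y$ over all orbits, and let sums run over $Z$. Equations (13) and (15) give
$$S_4/\theta=\omega\Big(\tfrac12\sum\alpha^2-\tfrac1{12}\mathbb Ea^4\Big)+\Delta, \tag{16}$$
where
$$\Delta=\frac{2+\theta}3\sum\alpha\beta+\sum\alpha\gamma+\frac\theta2\Big(\|Q\|^2-\sum\alpha^2\Big)+\frac12\big[(1+\theta)p+(1-\theta)r\big]\cdot Y. \tag{17}$$
Lemma 2 says that $S_4=A_4\theta\omega$. Hence $\Delta=A\omega$ for a constant $A$. This is an identity of rational functions of $t$, and we compute $A$ from it in two ways.

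As $t\to\infty$, we have $\theta\to-1$ and $\omega\to1$, while $Y\to Q$ by (14). Therefore
$$A=\tfrac13\sum\alpha\beta+\sum\alpha\gamma+\tfrac12\Big(\sum\alpha^2-\|p\|^2+\|r\|^2\Big). \tag{18}$$

As $t\to-1$, we have $\theta\to\infty$ and $\omega/\theta^2\to1$, while $Y/\theta\to-\Pi Q$ by (14). Here $\Pi$ is the orthogonal projection onto the alternating vector $(-1)^i$ on each orbit with $\ell$ even, and is zero on each orbit with $\ell$ odd. Therefore
$$A=\tfrac12\big(\|\Pi r\|^2-\|\Pi p\|^2\big). \tag{19}$$

Subtracting (19) from (18), we obtain
$$\tfrac13\sum\alpha\beta+\sum\alpha\gamma+\tfrac12\sum_{z\in Z\text{ unmarked}}\alpha_z^2+\tfrac12\|r-\Pi r\|^2+\tfrac12\|\Pi p\|^2=0 .$$
Every term is nonnegative, so every term vanishes. In particular $r=0$ and $\Pi p=0$, and then $A=0$. Equation (17) reduces to $(1+\theta)\,p\cdot Y=0$. For $0<t<1$, however, (14) shows that $p\cdot Y>0$ unless $p=0$.

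Thus $\alpha$ vanishes on $Z$. Together with (12), this shows that $L\cup\{0\}$ is a vector space.

### D. Identification of the family

The set $M=\{z,\,z+\mu: z\in L\cup\{0\}\}$ is now a vector space, of some dimension $R\ge2$. Its nonzero elements are bonds, and those with constant term $1$ are exactly the members of $\mathcal M$. So a nonzero element of $M$, divided by the largest possible power of $x$, stays in $M$.

Let $M_0=\{y\in M:y(0)=0\}$, and let $x^v$ be the largest power of $x$ dividing all of $M_0$. The elements of $M_0$ not divisible by $x^{v+1}$ span $M_0$. Hence $M'=x^{-v}M_0$ is contained in $M$.

Let $\delta_1<\dots<\delta_R$ be the degrees occurring in $M$. The space $M'$ has dimension $R-1$, and its degrees are less than $\delta_R$. It therefore consists of all elements of $M$ of degree less than $\delta_R$. The inclusion $x^vM'\subset M$ then forces $\delta_{i+1}=\delta_i+v$.

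Take $q\in M$ of degree $\delta_1$. Successive multiplication by $x^v$ shows that $q,x^vq,\dots,x^{(R-1)v}q$ lie in $M$, and they form a basis. Selecting the elements with constant term $1$ gives (3). This proves the Theorem for $d=1$. ∎

## V. Simple examples

The following three chains fail at second, third and fourth order, respectively.

A field with a three-spin coupling is $\mathcal M=\{1,\,1+x+x^2\}$. No triangle contains $1+x+x^2$, so Lemma 3(a) fails.

The $j_1$–$j_2$ chain in a field is $\mathcal M=\{1,\,1+x,\,1+x^2\}$. It has the required number of triangles, with $L=\{1,1+x\}$ and $W\setminus L=\{x\}$, but it violates (12). Its missing three-spin correlation solves a cubic equation, so this family can be inverted by radicals. This illustrates what our definition leaves out.

Next take
$$\mathcal M=\{1+x,\ 1+x^2,\ 1+x+x^2,\ 1+x^3,\ 1+x+x^2+x^3\},\qquad\mu=1+x^3 .$$
Here $L=W$, and the conditions at second and third order hold. The set $Z=\{1,x,x^2\}$ is one orbit, with $\ell=1$, $p=1$ and $r=2$. Formula (17) gives $\Delta=\frac32(\theta+3)$, which is not a constant multiple of $\omega$.

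The Theorem also shows how rare closed formulas are. Among the $2^{2^{R-1}}-1$ families of range at most $R$ on the chain, counting the parameters in (3) gives exactly
$$2^{R-1}\Big(1+\sum_{m=1}^{R-1}\mathrm d(m)\,2^{-m}\Big)<3\cdot2^{R-1}$$
that are invertible in closed form, where $\mathrm d(m)$ is the number of divisors of $m$. The size of each is a power of two. In particular, for $R\ge3$, removing any one coupling from the complete chain destroys the closed formula.

## VI. Higher dimensions

We begin with two consequences of invertibility in closed form.

**Lemma 4.** *(a) The members divisible by a given $q\in\Lambda$, if there are any, form a family invertible in closed form.*

*(b) The family cannot contain both $q(1+x^v)$ and $q(1+x^{v'})$ with $v,v'$ linearly independent.*

*Proof.* (a) Take a translation-invariant measure. Multiply its spins by an independent Haar-random element of the group of configurations with $O_y=1$ for all $y\in q\Lambda$. This preserves the correlations indexed by $q\Lambda$, annihilates all others, and does not decrease entropy. The entropy of the subfamily is thus the restriction of (5) to a coordinate subspace through the interior point $0$.

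(b) By (6), suitable integer powers of the $e^{j_\mu}$ and of $e^P$ are rational in $g$. The map $g\mapsto j$ has invertible Jacobian at zero. Set the two couplings equal to $K$ and all others to zero. Then $e^P$ is an algebraic function of $e^K$ for small $K$.

After removal of $q$, however, this model consists of decoupled square-lattice Ising models. Their pressure is analytic for $0\le K<K_c$, and its second derivative diverges logarithmically at $K_c$ [14]. This is incompatible with algebraicity. ∎

Call a nonzero element of $\Lambda$ *straight* if its support lies on a line. Newton polytopes add under multiplication, which has two consequences. Divisors of a straight element are straight and parallel to it. Two nonmonomial straight elements with different directions are coprime, and their product is not straight.

If $\mu$ is maximal and $\nu\ne\mu$ is a member, Lemma 3(b) shows that
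$$\text{the reduced denominator of }\nu/\mu\text{ is straight and is not a monomial}. \tag{20}$$

Suppose the Theorem fails, and take a counterexample with the fewest members. After dividing by their greatest common divisor, we may assume that this divisor is $1$.

*Case 1: some maximal member $\mu$ is not straight.* By (20), each $\nu\neq\mu$ shares a nonunit factor with $\mu$. The members divisible by that factor form a proper subfamily $\mathcal M_\nu$. By Lemma 4(a) and minimality, it has the form (3) with $R\geq2$. Up to a monomial, $\nu/\mu$ is then a rational function of the corresponding $x^v$.

The element $\mu$ is the least common multiple of the denominators in (20). Since it is not straight, two members $\nu,\nu'$ must give nonparallel vectors $v,v'$.

The maximal members of $\mathcal M_\nu$ are the $2^{R-2}$ members with $\deg f=R-1$, and they are also maximal in $\mathcal M$. Suppose $\mu'\ne\mu$ is one of them. Then
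$$\nu'/\mu'=(\nu'/\mu)(\mu/\mu')$$
has a reduced denominator with nontrivial factors in both directions, contrary to (20). Hence $R=2$, and $\mu=(1+x^v)\nu$ up to translation. Likewise $\mu=(1+x^{v'})\nu'$. By coprimality, $\nu=q(1+x^{v'})$ and $\nu'=q(1+x^v)$ for some $q$. This contradicts Lemma 4(b).

*Case 2: all maximal members are straight.* Then all members are straight. If they were all parallel, we could translate them onto one line and apply Section IV. So there are a maximal member $\mu$ and a member $\nu$, neither a monomial, with different directions.

Call the lines parallel to $\mu$ *rows*. Reduction modulo $\mu$ acts on each row separately and does not annihilate a single site. Any bond congruent to a translate of $\nu$ therefore meets at least two rows. Being straight, it meets each row at most once.

By Lemma 3(a), two such bonds satisfy $y+y'=\mu$. Thus $\mu$ consists of one site of $y$ and a different site of $y'$, and the two bonds agree outside that row. If they shared two sites, they would lie on the same line, which meets the row only once. So $|y|=2$. Now $\mu$ and $y$ are nonparallel pair couplings, again contradicting Lemma 4(b). This completes the proof of the Theorem. ∎

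## VII. Conclusions

Among finite families of Ising couplings invariant under all translations of $\mathbb Z^d$, the complete chains of [3] and their rewritings (3) are the only ones with a rational inverse susceptibility. For models with only a field and pair couplings, inspection of (3) leaves three possibilities in any dimension:

* a single coupling;
* a field with one pair coupling;
* two pair couplings at displacements $v$ and $2v$, without a field.

We have not classified ladders or other systems with a larger unit cell, nor the families that can be inverted by radicals. For $d\ge2$, our proof uses validity of the formula on the whole interior of $\mathcal G$. It does not exclude a formula valid only in a high-temperature phase.

## Appendix: Proof of Lemma 1

We use the following result of Kassel and Reutenauer [15, Theorem 4.4], which rests on known cases of the Grothendieck–Katz conjecture: *if $F\in\mathbb Z[[\tau]]$ and $\tau F'/F$ is algebraic, then $F$ is algebraic.*

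When $F'/F$ is moreover rational, the Puiseux expansions of $F$ show that
$$F'/F\text{ has only simple poles, has rational residues, and vanishes at infinity}. \tag{A1}$$

**Integrality of the series.** For a finite region $B$, let $\Xi_B$ be the sum of $\prod t_\mu$ over all sets of bonds in $B$ with sum zero. It is an integer polynomial with constant term $1$.

In the cluster expansion, $P_0$ is the sum over clusters whose lexicographically last site is $0$. Thus $e^{P_0}$ is the coefficientwise limit of $\Xi_B/\Xi_{B\setminus\{0\}}$, as $B$ exhausts the sites lexicographically at most $0$ (compare [16]). Hence $e^{P_0}\in\mathbb Z[[t]]$.

It follows that
$$g_\mu=t_\mu+(1-t_\mu^2)\,\partial P_0/\partial t_\mu=t_\mu+O(t^2)$$
has integer coefficients, and so does the inverse series $t(g)$. Consequently
$$e^{2j_\mu}=\frac{1+t_\mu}{1-t_\mu},\qquad \tfrac14e^{2P}=e^{2P_0}\prod_\mu(1-t_\mu^2)^{-1}$$
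belong to $\mathbb Z[[g]]$ and have constant term $1$. The forms $dj_\mu$ and $dP=g\cdot dj$ are rational by hypothesis. So (A1) applies to these series on every line $g=\tau w$ with $w\in\mathbb Z^{\mathcal M}$.

**Logarithms of affine forms.** A closed rational one-form on affine space is the differential of a rational function plus a linear combination of logarithmic differentials of polynomials. This is the standard decomposition obtained by subtracting the residues along the irreducible polar divisors. Near zero we may therefore write
$$j=F_0+\sum_{k\ge1}C_k\log F_k .$$
Here $F_0$ is a vector of rational functions and the $C_k$ are nonzero constant vectors. The $F_k$ are distinct irreducible complex polynomials. Since $dj$ is regular at zero, $F_0$ is regular there and we may normalize $F_k(0)=1$.

By (A1), $F_0$ is constant on every integer line through zero. Hence $F_0=j(0)=0$.

The next step is Horn's argument, as in [7] and [8, Lemma 16]. Symmetry of $\partial j_\mu/\partial g_\nu$ implies that $F_k$ divides $C_{k\mu}\partial_\nu F_k-C_{k\nu}\partial_\mu F_k$. This polynomial has lower degree than $F_k$, so it vanishes. Thus $F_k$ is a polynomial in $C_k\cdot g$. Irreducibility gives $F_k=1+\lambda_k\cdot g$ and $C_k=c_k\lambda_k$, so far with complex coefficients. Integrating $dP=g\cdot dj$, we get
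$$P=\log2+\sum_kc_k\big[\lambda_k\cdot g-\log(1+\lambda_k\cdot g)\big].$$

**Arithmetic of the coefficients.** Vanishing at infinity in (A1), applied to $e^{2P}$, gives $\sum_kc_k\lambda_k=0$.

Call $w\in\mathbb Z^{\mathcal M}$ *generic* if the numbers $\lambda_k\cdot w$ are distinct and nonzero. On a generic line, the residues of $dP$ and $dj_\mu$ are $-c_k$ and $c_k\lambda_{k\mu}$. By (A1), both $c_k$ and $\lambda_k$ are rational.

The logarithmic derivative of $\frac14e^{2P}$ along the line has integer coefficients, so
$$2\sum_kc_k(\lambda_k\cdot w)^m\in\mathbb Z\qquad\text{for all }m\ge1.$$
Inverting a fixed Vandermonde matrix shows that the numbers $(\lambda_k\cdot w)^m$ have denominators bounded independently of $m$. Hence $\lambda_k\cdot w\in\mathbb Z$. Every integer vector is a difference of two generic ones, so $\lambda_k\in\mathbb Z^{\mathcal M}$.

**Extension to $\mathcal G$.** We have proved (5) and (6) near zero. By rationality, the identity
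$$-\operatorname{Hess}s=\sum_k\frac{c_k\lambda_k\lambda_k^{\mathsf T}}{1+\lambda_k\cdot g}$$
holds throughout the interior of $\mathcal G$. The hyperplanes $1+\lambda_k\cdot g=0$ are distinct and carry nonzero residues. Since the Hessian is continuous, none of them meets the interior. Integration extends (5) and (6) to the whole interior, and continuity along segments extends (5) to the boundary. ∎
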